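# The Epoch-Relay Algorithm for Contextual Bandits with Geometrically Fading Carry-over

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which pulling one of $k$ arms changes a hidden state, and with it later contexts and rewards. There is one trajectory and no reset. The player competes with a class $\mathcal H$ of deterministic maps from contexts to arms, each of which is assumed to mix the state at rate $C\gamma^n$. Let $\ell$ be the largest arity for which $\mathcal H$ shatters arbitrarily deep trees, and let $p=\ln\ell/\ln(1/\gamma)$. For every class with at least two hypotheses and finite Natarajan dimension, the Epoch-Relay algorithm has three guarantees:

1. When $C=1$, its regret is at most $T^{1-1/\max(2,1+p)+o(1)}$, and this exponent is minimax optimal. Thus the IID exponent $1/2$ survives exactly when $\gamma\le1/\ell$.
2. For any $C$, its regret is at most $T^{1-1/(2+p)+o(1)}$. No smaller exponent is attainable for all $C$.
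3. It is given neither $T$, nor $C$, nor $\gamma$.

Infinite Natarajan dimension forces linear regret. The results are statistical: the $o(1)$ terms depend on $\mathcal H,k,C,\gamma$, and no computational efficiency is claimed.

## 1 Introduction

In a contextual bandit problem, a player repeatedly sees a context, pulls an arm, and observes that arm's reward. Langford and Zhang (2007) showed that when contexts are IID, regret against a hypothesis class can be controlled by the complexity of supervised learning with the class. Their motivating application was ad placement, and their model has the player exerting no influence on the contexts.

In that application the player does have influence. An ad can tire a visitor or change the page visited next. Such effects fade, but they pass through a state that the player cannot see. We ask how much influence the contextual bandit guarantees can tolerate, and which property of the class determines the regret beyond that point. We assume that the influence fades geometrically, and assume no model for the rewards or dynamics.

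**Prior Work**. With IID contexts, regret $\tilde O(\sqrt T)$ is known for finite classes (Auer et al., 2002), for VC classes (Beygelzimer et al., 2011), and with an optimization oracle (Dudík et al., 2011; Agarwal et al., 2014). Recent refinements retain IID contexts (Banihashem & Hajiaghayi, 2026; Marinov, 2027), while recent work on hidden dynamics uses structured models of the environment (Arora, 2026; Li & Stoltz, 2026). Three lines of work are closest to ours.

1. Azar et al. (2013) compete with finitely many policies on one trajectory by running each separately. Their regret is polynomial in the number of policies, so it gives no bound for an infinite class.
2. Kearns et al. (2000) evaluate a whole class using uniformly random trajectories. Hu and Wager (2023) give upper and lower bounds for evaluating one policy in a partially observed process, under a contraction condition like our case $C=1$. Balancing these estimators against exploitation, as in Epoch-Greedy, leads to the exponent $1-1/(3+\ln k/\ln(1/\gamma))$. For halfspaces with $k=2$, $C=1$ and $\gamma=1/2$, this is $3/4$. We show that the optimal exponent is $1/2$.
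3. Jia et al. (2023) study agnostic episodic learning through the spanning capacity, which is related to the path count in Lemma 2.1. They have resets and measure sample complexity.

The integer $\ell$ comes from list online classification (Moran et al., 2023), where it is the smallest list size that makes the class learnable.

**What we do**. For every class, we determine the minimax regret exponent at $C=1$ and in the limit $C\to\infty$. For fixed $C>1$, we show that it lies between these two values.

The main obstacle is that every change of hypothesis may cost a constant amount of reward. Frequent randomization is therefore too expensive. Epoch-Relay pulls only $T^{o(1)}$ uniformly random arms. The rest of its data comes from long runs of hypotheses that it has not ruled out, and a new estimator removes the resulting selection bias.

The remaining sections are arranged as follows.

1. Section 2 defines the problem and states the result.
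2. Section 3 gives the algorithm and proves the upper bounds.
3. Section 4 gives environments that prove the lower bounds, and applies the result to particular classes.

## 2 Contextual bandits with carry-over

**Definition 2.1 (Environment)** *An environment has a state space, a map $s\mapsto x(s)\in\mathcal X$, and an arbitrary initial state. In round $t$ the player sees $x_t=x(s_t)$ and pulls $a_t\in\{1,\dots,k\}$. A reward $r_t\in[0,1]$ and the next state are drawn from an unknown kernel depending on $(s_t,a_t)$. The player observes $r_t$.*

Spaces are standard Borel, and we make the usual measurability assumptions on $\mathcal H$. Following a hypothesis $h:\mathcal X\to\{1,\dots,k\}$ makes the state a Markov chain with kernel $P_h$.

**Definition 2.2 (Mixing and regret)** *Let $C\ge1$ and $0<\gamma<1$. An environment is $(C,\gamma)$-mixing if*
$$d_{TV}\big(P_h^n(s,\cdot),P_h^n(s',\cdot)\big)\le C\gamma^n\qquad\text{for all }h\in\mathcal H,\ s,\ s',\ n.$$
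*Let $\mu_h$ be the stationary distribution of $P_h$, let $R(h)$ be its mean reward, and put $R^*=\sup_{h\in\mathcal H}R(h)$. The regret is $TR^*-\mathbf E\sum_{t\le T}r_t$. Its minimax value over $(C,\gamma)$-mixing environments is denoted $\mathfrak R_T(C,\gamma)$.*

The definition implies $d_{TV}(P_h^n(s,\cdot),\mu_h)\le C\gamma^n$. The case $C=1$ says that each $P_h$ contracts total variation by $\gamma$ in one step. IID environments satisfy this for every $\gamma$. We also write $\mu_h$ for the induced distribution of the context.

Let $\Gamma(n)$ be the largest number of labelings that $\mathcal H$ induces on $n$ contexts. The Natarajan dimension $d$ is the largest size of a set with two everywhere different labelings, all of whose pointwise mixtures are realized by $\mathcal H$. It satisfies $\Gamma(n)\le(k^2n)^d$ (Natarajan, 1989).

**Definition 2.3 (Branching number)** *Consider a complete $j$-ary tree with a context at each internal node and $j$ distinct arms on the edges leaving that node. It is shattered if each root-to-leaf path is followed by some $h\in\mathcal H$. The branching number $\ell\in\{1,\dots,k\}$ is the largest $j$ for which trees of every depth are shattered. Put $p=\ln\ell/\ln(1/\gamma)$.*

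**Theorem 2.1** *Fix $k$, $\gamma$ and a class with $|\mathcal H|\ge2$. If $d=\infty$, then $\mathfrak R_T(C,\gamma)\ge T/4$. If $d<\infty$, then:*

1. *$\mathfrak R_T(1,\gamma)=T^{1-1/\max(2,1+p)+o(1)}$.*
2. *For every $C$, $\mathfrak R_T(C,\gamma)\le T^{1-1/(2+p)+o(1)}$. For every $\delta>0$ there is a $C$ such that $\mathfrak R_T(C,\gamma)\ge T^{1-1/(2+p)-\delta}$ for all large $T$.*

We need two preliminary lemmas. A path of length $n$ is a sequence $(s_1,a_1,\dots,s_n,a_n,s_{n+1})$. It is *consistent* with $h$ if $a_t=h(x(s_t))$ throughout. Let $\Lambda_s$ be the sum, over all $k^n$ arm sequences, of the law of the path from $s$ when that sequence is pulled. The path law under $h$ is then the restriction of $\Lambda_s$ to paths consistent with $h$. The first lemma is a form of the counting lemma of Moran et al. (2023).

**Lemma 2.1** *There is $e_0=e_0(\mathcal H)$ such that the length-$n$ paths consistent with some member of $\mathcal H$ have $\Lambda_s$-mass at most $\ell^n(1+kn)^{e_0}$. If the transition kernels along these paths are replaced by kernels of mass at most $\gamma$, the bound is multiplied by $\gamma^n$.*

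**Proof** The rank of a subclass is the largest depth of an $(\ell+1)$-ary tree that it shatters, with rank $-1$ for the empty class. Let $e_0<\infty$ be the rank of $\mathcal H$. We prove the bound $\ell^n(1+kn)^e$ for subclasses of rank at most $e$, by induction on $n$.

Split the subclass by its arm at the first context. At most $\ell$ parts have rank $e$, and the others have smaller rank. If $e=0$, the others are empty and the bound follows. Otherwise, with $y=1+k(n-1)$, the mass is at most $\ell^ny^e+k\ell^{n-1}y^{e-1}\le\ell^n(y+k)^e$. For the second statement, each induction step gains a factor $\gamma$. ∎

The second lemma uses offset symmetrization (Liang et al., 2015).

**Lemma 2.2** *Let $z_1,\dots,z_n$ be independent. Consider a family of tuples $(f_t)_{t\le n}$ of $[0,1]$-valued functions that has at most $N$ value patterns on any double sample $(z_t,z_t')_{t\le n}$. With probability at least $1-3Ne^{-D}$, every member satisfies*
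$$\Big|\sum_t\big(f_t(z_t)-\mathbf Ef_t\big)\Big|\le\sum_t\mathbf Ef_t^2+5D.$$

**Proof** Let $f_t'$ be the value at an independent copy of $z_t$. Randomly swapping the copies and using $\cosh y\le e^{y^2/2}$ gives
$$\mathbf E\sup_f\exp\sum_t\Big(\pm\frac{f_t-f_t'}3-\frac{f_t^2+f_t'^2}9\Big)\le N.$$
By Jensen's inequality over the copies and Markov's inequality, $|\sum(f_t-\mathbf Ef_t)|\le\frac13\sum(f_t^2+\mathbf Ef_t^2)+3D$ except with probability $2Ne^{-D}$. The upper bound applied to $f_t^2$ gives $\sum f_t^2\le2\sum\mathbf Ef_t^2+4.5D$ except with probability $Ne^{-D}$. Substitute this into the first inequality. ∎

## 3 Exploration with the Epoch-Relay algorithm

Assume $d<\infty$. Put $\kappa=\max(1,\ell\gamma)$ if $C=1$, and $\kappa=\ell$ otherwise. Define
$$\theta_*=\frac{\ln(1/\gamma)}{\ln(\kappa/\gamma)}.$$
In each case, the exponent in Theorem 2.1 is $1/(1+\theta_*)$. For the analysis, fix $\theta\in(0,\theta_*)$, so that $\gamma\kappa^{\theta/(1-\theta)}<1$. Constants and rates of convergence may depend on $\mathcal H,k,C,\gamma,\theta$, but never on the environment.

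Data from one hypothesis helps to evaluate another when the two agree over a stretch of time. We first measure how often this happens.

**Proposition 3.1** *Let $Q$ be a finitely supported distribution on $\mathcal H$. Draw $h\sim Q$ and follow it for $m\ge1$ rounds from any state. Let $q$ be the $Q$-mass of the hypotheses that agree with $h$ on all $m$ contexts. Then $\mathbf E\,q^{-\theta}\le e^{O(\sqrt m)}$, uniformly in $Q$.*

**Proof** Let $\Lambda^j(s,\cdot)$ be the measure of the final state of length-$j$ paths under $\Lambda_s$. It has mass $k^j$. Fix a state $s_0$ and an integer $b$, and put
$$\nu=\sum_{j=1}^b\Lambda^j(s_0,\cdot),\qquad A=k^{2b}\gamma^{-b}.$$
The mass of $\nu$ is at most $2k^b$. By the Hahn decomposition, choose $O_s$ so that $\Lambda^b(s,\cdot)\le A\nu$ on $O_s$ and the reverse inequality holds outside. Then $\nu(O_s^c)\le(\gamma/k)^b$. Call a length-$b$ path from $s$ *good* if it ends in $O_s$, and *bad* otherwise.

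Under any $h$, the probability of a bad path is at most
$$C\gamma^b+P_h^b(s_0,O_s^c)\le(C+1)\gamma^b=:\beta.$$

We claim that the bad paths consistent with some hypothesis have $\Lambda_s$-mass at most $w/2$, where $w=4\kappa^b(1+kb)^{e_0}$. For $C>1$ this follows from Lemma 2.1.

For $C=1$, split each transition kernel into its minimum with $\Lambda^1(s_0,\cdot)$ and a remainder. Whenever the arm is recommended by some hypothesis, contraction shows that the remainder has mass at most $\gamma$. Consistent paths that use only remainders thus have mass at most $(\ell\gamma)^b(1+kb)^{e_0}$. Paths that first use the other part at step $j$ have final-state measure at most $k^j\Lambda^{b-j+1}(s_0,\cdot)$. Summing over $j$, their bad mass is at most $k^b\nu(O_s^c)\le\gamma^b$. This proves the claim.

Now fix $b$ so large that $\beta w^{\theta/(1-\theta)}\le1/2$. Let $B=\lceil\sqrt m\rceil$, and extend the run to $B$ consecutive pieces. Each piece consists of a *head* of $B$ rounds, followed by length-$b$ paths up to and including the first good one. Extending the run can only decrease $q$. Let $z$ count the bad paths in all pieces. Summing a geometric series for each piece gives
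$$\mathbf E\,w^{z\theta/(1-\theta)}\le2^B.$$

The extended path has density $q$ with respect to $\Lambda_s$, so
$$\mathbf E[w^{-z}/q]=\int I(q>0)\,w^{-z}\,d\Lambda_s.$$
Weaken the condition $q>0$ to the following: the heads are consistent with one common hypothesis, and each bad path is consistent with some hypothesis. Integrating out everything in a piece after its head leaves a measure on the next starting state that is at most $\sum_{j\ge0}2^{-j}A\nu=2A\nu$.

The integral is therefore at most $(4Ak^b)^B$ times the mass of jointly consistent heads, where all heads after the first start independently from normalized $\nu$. To bound this mass, sample a full trajectory tree for each head, as in Kearns et al. (2000). The mass is the expected number of jointly consistent tuples of branches. Each such tuple is determined by a labeling of at most $Bk^B$ contexts. Hence
$$\mathbf E[w^{-z}/q]\le(4Ak^b)^B\,\Gamma(Bk^B)=e^{O(B)}.$$
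Hölder's inequality gives $\mathbf Eq^{-\theta}\le(\mathbf E[w^{-z}/q])^\theta(\mathbf Ew^{z\theta/(1-\theta)})^{1-\theta}=e^{O(B)}$. ∎

**The estimator.** Overlap alone does not justify importance weighting. In a long run of $g$, the hidden state has distribution $\mu_g$, and selecting the stretches where $g$ agrees with $h$ introduces a further bias. This difficulty is absent when deterministic logs have IID contexts (Langford et al., 2008).

Our remedy is that, after several nearby hypotheses have agreed for long enough, the conditional law of the state hardly depends on which one was being followed. At that point, data from one hypothesis can take over from data from another.

For a horizon guess $T$, set
$$t_0=\lceil(\ln T)^{0.5}\rceil,\quad U=\lceil(\ln T)^{0.6}\rceil,\quad G=\lceil(\ln T)^{1.1}\rceil,\quad D=\lceil3\ln\Gamma(2T)+4\ln T\rceil.$$
A *window* consists of $U+2$ blocks of $G$ rounds. Blocks are numbered backwards, so block $0$ is last and block $U+1$ is first. Write $\mathbf P_h,\mathbf E_h$ for a stationary window under $h$.

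A *batch* with parameters $(\mathcal A,n,M)$, where $\mathcal A\subseteq\mathcal H$ is finite and $M\le n$, proceeds as follows. Fix $g_0\in\mathcal A$ and draw $g_1,\dots,g_M$ independently and uniformly from $\mathcal A$. Put $n_0=n$ and $n_i=\lceil n/i\rceil$. For each $i$, follow $g_i$ without interruption to collect $n_i$ windows, discarding $G$ rounds before each. Write $\hat{\mathbf P}_i,\hat{\mathbf E}_i$ for their empirical distribution. A batch has $M+1$ runs and lasts at most $nT^{o(1)}$ rounds when $n\le 2T$.

**Definition 3.1 (Relay estimator)** *Fix $h\in\mathcal A$. Say that $g$ agrees on a block if $g=h$ on all its contexts. Let $i_u$ be the least $i\ge1$ such that $g_i$ agrees on blocks $0,\dots,u-1$, or $\infty$ if there is none. For $1\le u\le U$ and $1\le i\le M$, define these events:*

- *$Z$: $g_0$ agrees on blocks $1,\dots,U+1$.*
- *$X_{ui}$: both $g_0$ and $g_i$ agree on block $u$.*
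- *$Y_{ui}$: $X_{ui}$ holds, and $g_0$ agrees on blocks $u+1,\dots,U+1$.*
- *$E_{ui}$: $X_{ui}$ holds, $g_0$ agrees on blocks $1,\dots,u-1$, and $i_1<\dots<i_u=i$.*

*Put $\lambda_i=i/M$, $\Delta=DM/n$, and*
$$\hat c_{ui}=\min\Big\{2,\frac{\hat{\mathbf P}_0(Y_{ui})}{\hat{\mathbf P}_0(Z)\,\hat{\mathbf P}_i(X_{ui})}\Big\},$$
*with value $2$ if the denominator vanishes. For a $[0,1]$-valued function $F$ of a window's last context and reward, let*
$$L_h(F)=\sum_{u,i}(1-\lambda_i)\big(\hat c_{ui}-20\sqrt{Di/n}\big)_+\,\hat{\mathbf E}_i[F\,I(E_{ui})]-11\Delta.$$

The events $E_{ui}$ are disjoint, since $E_{ui}$ implies that $u$ is the first index with $i_{u+1}=i_u$.

> **Measure**$(\mathcal A,n)$
>
> For $M=1,2,4,\dots,n$, repeat the following $D$ times:
>
> 1. Run a batch $(\mathcal A,n,M)$.
> 2. Remove from $\mathcal A$ every $h$ with $1-L_h(1)\le100\Delta$, and give it the score $L_h(r)$.
> 3. If $\mathcal A$ is empty, return the scores and the tolerance $100\Delta$.
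>
> **Epoch-Relay**$(T)$, halted after $T$ rounds
>
> 1. Repeat $20D(2k)^{t_0}$ times: follow one fixed hypothesis for $G$ rounds, pull $t_0$ uniformly random arms, and record the next context. Partition $\mathcal H$ into *cells* according to the labels of the recorded contexts.
> 2. Set $V=\mathcal H$. For epochs $n=1,2,4,\dots$:
>    - For each cell meeting $V$, run stages $j=0,\dots,G^2$, calling Measure$(\mathcal A_j,n)$ in stage $j$. Here $\mathcal A_0$ consists of one member of $V$ in the cell. The set $\mathcal A_{j+1}$ contains one such member for each labeling that they induce on the contexts seen in stage $j$.
>    - For $h\in V$, let $\hat R(h)$ be the score of its representative in the last stage. Let $\epsilon$ be the largest tolerance returned in this epoch.
>    - Delete from $V$ every $h$ with $\hat R(h)<\max_V\hat R-3G^7\epsilon$.

Figure 1: Epoch-Relay. When the horizon is unknown, run it with guesses $2,4,8,\dots$ in succession.

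Measure always terminates, because its test holds automatically at $M=n$. The outer loop is policy elimination (Dudík et al., 2011).

**Theorem 3.1** *If $d<\infty$, then in every $(C,\gamma)$-mixing environment Epoch-Relay has regret at most $T^{1/(1+\theta_*)+o(1)}$, without knowing $T$, $C$ or $\gamma$.*

In the proof, $T$ is sufficiently large. A quantity is *negligible* if it is $T^{-\omega(1)}$, and $\approx$ denotes a negligible difference. In particular,$C\gamma^{G}$ is negligible. Because of the waiting periods, the contexts recorded in step 1 can be coupled with independent samples, with negligible failure probability. Likewise, given the past and $g_0,\dots,g_M$, the windows of a batch can be coupled with independent stationary windows. We need estimates only for batches that finish by round $T$.

**The cells.** Step 1 takes $T^{o(1)}$ rounds and creates $T^{o(1)}$ cells. Let $\xi$ be the law of its idealized samples. Apply Lemma 2.2 to the functions $\frac12I(g\ne h)$. With probability at least $1-T^{-2}$, all $g,h$ in a common cell satisfy $\xi(g\ne h)\le(2k)^{-t_0}$.

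Replacing the $t_0$ random arms by any hypothesis $f$ gives a law that is at most $k^{t_0}\xi$ and is within $C\gamma^{t_0}$ of $\mu_f$. Therefore
$$\mu_f(g\ne h)\le\eta:=2^{-t_0}+C\gamma^{t_0}=e^{-\Omega(\sqrt{\ln T})}\tag{1}$$
for all $f\in\mathcal H$ and all $g,h$ in a common cell. Assume (1) from now on. Every batch lies within one cell, so $Z$, $X_{ui}$ and $Y_{ui}$ have probability at least $0.9$ under every $\mathbf P_f$.

The next lemma is a quantitative form of convergence to a quasi-stationary distribution (Darroch & Seneta, 1965).

**Lemma 3.1** *Let $\mu_h(B)\le2\eta$ for a set $B$ of contexts. Follow $h$ for $G$ rounds from two initial distributions, each of which gives probability at least $1/2$ of avoiding $B$. Conditioned on avoidance, the two laws of the next state have negligible total variation distance.*

**Proof** Let $K(s,\cdot)=I(x(s)\notin B)P_h(s,\cdot)$, and write $\|\cdot\|$ for the $L_1$ norm of a signed measure. Fix $b$ with $3C\gamma^b\le1/40$. For large $T$, also $2b\eta\le1/40$.

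The measures $K^{2b}(s,\cdot)$ and $K^bP_h^b(s,\cdot)$ differ by at most the probability of meeting $B$ in rounds $b+1,\dots,2b$, which is at most $C\gamma^b+2b\eta$. The second measure is within $2C\gamma^b$ of a multiple of $\mu_h$. So $K^{2b}(s,\cdot)$ is within $1/20$ of a multiple of $\mu_h$. Writing $y(s)$ for its mass, we obtain
$$K^{2b}(s,\cdot)=y(s)\mu_h+W(s,\cdot),\qquad\|W(s,\cdot)\|\le\tfrac1{10},\qquad\mu_h(y)\ge0.95.$$

Conditioning on $2b$ rounds of avoidance maps a law $\sigma$ to $\Phi(\sigma)=\mu_h+\sigma W/\sigma(y)$. If $\sigma(y)\ge1/2$, then $\Phi(\sigma)$ lies in the ball of radius $1/5$ around $\mu_h$. Within that ball $\sigma(y)\ge3/4$, and
$$\Phi(\sigma)-\Phi(\sigma')=\frac{(\sigma-\sigma')W+(\Phi(\sigma')-\mu_h)\,(\sigma'-\sigma)(y)}{\sigma(y)}.$$
Thus $\Phi$ preserves the ball and contracts distances in it by a factor of at most $(\frac1{10}+\frac15)/\frac34<\frac12$. Absorb the first $G\bmod2b$ rounds into the initial laws and iterate. The final distance is $2^{-\Omega(G)}$. ∎

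**Lemma 3.2** *Let $c_{ui}=\mathbf P_{g_0}(Y_{ui})/(\mathbf P_{g_0}(Z)\mathbf P_{g_i}(X_{ui}))\in[0.9,2]$. For every $F$ as in Definition 3.1,*
$$c_{ui}\,\mathbf E_{g_i}[F\,I(E_{ui})]\approx\mathbf E_h[F\,I(E_{ui})\mid Z],\qquad\mathbf E_h[F\mid Z]\approx\mathbf E_hF.$$

**Proof** Compare the state just after block $u$ under $\mathbf P_h(\cdot\mid Y_{ui})$ and under $\mathbf P_{g_i}(\cdot\mid X_{ui})$. Both laws arise by following $h$ through that block, conditioned on avoiding $\{g_0\ne h\}\cup\{g_i\ne h\}$. Lemma 3.1 applies. On $E_{ui}$, the hypotheses $h$ and $g_i$ also agree on every later block. By the Markov property,
$$\frac{\mathbf E_h[F\,I(Z\cap E_{ui})]}{\mathbf P_h(Y_{ui})}\approx\frac{\mathbf E_{g_i}[F\,I(E_{ui})]}{\mathbf P_{g_i}(X_{ui})}.$$

Next condition both $\mathbf P_h$ and $\mathbf P_{g_0}$ on agreement of $g_0$ on block $U+1$. The same argument shows that the conditional probabilities of $Y_{ui}$ differ negligibly, as do those of $Z$. Both events imply the conditioning event, so
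$$\mathbf P_h(Y_{ui})/\mathbf P_h(Z)\approx\mathbf P_{g_0}(Y_{ui})/\mathbf P_{g_0}(Z).$$
Multiplying the two relations proves the first claim. The second holds because the last round comes $G$ rounds after everything on which $Z$ depends. ∎

Define the part of the trajectory law of $h$ that a batch covers poorly:
$$v(h)=1-\sum_{u,i}(1-\lambda_i)\,\mathbf P_h(E_{ui}\mid Z).$$
Let $\mathcal F$ consist of $r$, $1-r$, and the functions $I(h'(x)=h''(x))$ for $h',h''\in\mathcal H$. It includes the constant $1$.

**Lemma 3.3** *In each batch, with conditional probability at least $1-T^{-3}$, all $h\in\mathcal A$ and $F\in\mathcal F$ satisfy*
$$L_h(F)\le\mathbf E_hF,\qquad1-L_h(1)\le25v(h)+45\Delta.$$

**Proof** Condition on $g_0,\dots,g_M$, and note that $|\mathcal A|\le\Gamma(T)$. By Hoeffding's inequality and a union bound, except with probability $T^{-4}$, every frequency in every $\hat c_{ui}$ is within $\sqrt{Di/n}$ of its mean. It follows that $|\hat c_{ui}-c_{ui}|\le20\sqrt{Di/n}$. Indeed, if the square root is at most $0.1$, use the Lipschitz constant $6$ of $y/(zx)$ on $[0.8,1]^3$. Otherwise use the clipping at $2$.

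Since $Di/n=\lambda_i\Delta$, the coefficient of $\hat{\mathbf E}_i[FI(E_{ui})]$ in $L_h$ lies between the deterministic numbers
$$a^-_{ui}=(1-\lambda_i)(c_{ui}-20\lambda_i-20\Delta)_+,\qquad a^+_{ui}=(1-\lambda_i)c_{ui}.$$
For $a=a^\pm$, assign to each window of $g_i$ the function
$$\frac n{2Mn_i}\sum_ua_{ui}F\,I(E_{ui})\in[0,\lambda_i].$$
As $h$, $F$ and the sign vary, there are at most $6\Gamma(2T)^3$ patterns. By Lemma 2.2, except with probability $18T^{-4}$,
$$\Big|\sum_{u,i}a_{ui}(\hat{\mathbf E}_i-\mathbf E_{g_i})[FI(E_{ui})]\Big|\le\sum_{u,i}\lambda_ia_{ui}\mathbf E_{g_i}[FI(E_{ui})]+10\Delta.\tag{2}$$

Use (2) with $a^+$. Since $(1+\lambda_i)a^+_{ui}\le c_{ui}$, we get $L_h(F)\le\sum c_{ui}\mathbf E_{g_i}[FI(E_{ui})]-\Delta$. Lemma 3.2 and disjointness give the first claim, because $\Delta\ge1/T$ absorbs the negligible errors.

Now use (2) with $a^-$ and $F=1$. Since $c_{ui}\ge0.9$, we have $(1-\lambda_i)a^-_{ui}\ge c_{ui}(1-25\lambda_i-23\Delta)$. Lemma 3.2 gives
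$$L_h(1)\ge\sum_{u,i}(1-25\lambda_i)\,\mathbf P_h(E_{ui}\mid Z)-45\Delta,$$
which implies the second claim. ∎

**Lemma 3.4** *With conditional probability at least $1-T^{-2}$, a call to Measure uses only values $M\le T^{o(1)}n^{1/(1+\theta)}$.*

**Proof** Let $Q$ be uniform on the current set $\mathcal A$. For the analysis, extend $g_1,g_2,\dots$ to an infinite IID list. If $Z$ holds, $i_{U+1}\le M$, and the indices $i_u$ are not strictly increasing, then some $E_{ui}$ holds with $i\le i_{U+1}$. Hence
$$0.9\,v(h)\le\mathbf E_h\min(1,i_{U+1}/M)+\mathbf P_h(i_1<\dots<i_{U+1}).\tag{3}$$

Fix $h$ and the window. Let $q_u$ be the $Q$-mass that agrees on blocks $0,\dots,u-1$, with $q_0=1$. Put $\zeta=\min(1,1/(Mq_{U+1}))$. The index $i_{U+1}$ is geometric with parameter $q_{U+1}$, so averaging $\min(1,i_{U+1}/M)$ over the list gives at most $\zeta$.

Given $i_1,\dots,i_u$, the law of $g_{i_u}$ is $Q$ conditioned on agreement on blocks $0,\dots,u-1$. Let $\phi_u$ be the $Q$-probability of disagreement on block $u$, conditioned on agreement on blocks $0,\dots,u-2$. Then $q_u-q_{u+1}\le\phi_uq_{u-1}$. The probability over the list of a strictly increasing sequence is therefore
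$$\prod_{u=1}^U\frac{q_u-q_{u+1}}{q_u}\le\min\Big(1,\frac1{q_U}\prod_{u=1}^U\phi_u\Big)\le\zeta+M\prod_{u\text{ even}}\phi_u.$$

Under $\mathbf P_h$, block $u$ is independent of blocks $0,\dots,u-2$ up to total variation $C\gamma^G$. By (1), any fixed member of $\mathcal A$ disagrees on it with probability at most $G\eta$. Remove the even factors in decreasing order. This gives
$$\mathbf E_h\prod_{u\text{ even}}\phi_u\le(G\eta)^{\lfloor U/2\rfloor}+UC\gamma^G,$$
which is negligible.

Apply Proposition 3.1 with $m=(U+3)G=O((\ln T)^{1.7})$, using the first $G$ rounds to reach stationarity. Since $\zeta\le(Mq_{U+1})^{-\theta}$, the mean of $\zeta$ over $h\sim Q$ and the window is at most $T^{o(1)}M^{-\theta}$. By (3), the mean of $v(h)$ over $h$ and the list has the same bound.

This mean is at most $\Delta/2$ once $M$ exceeds a suitable threshold $T^{o(1)}n^{1/(1+\theta)}$. By Markov's inequality, the expected fraction of $\mathcal A$ with $v(h)>2\Delta$ is then at most $1/4$. All other members are removed on the event of Lemma 3.3. So each batch at least halves the expected size of $\mathcal A$. After $D$ batches, it is nonempty with probability at most $\Gamma(T)2^{-D}\le T^{-2}$. ∎

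It remains to pass from finite sets to the whole class. Refitting representatives on the contexts visited by earlier representatives resembles DAgger (Ross et al., 2011).

**Lemma 3.5** *Suppose the conclusions of Lemma 3.3 hold throughout a completed epoch. Then $|\hat R(h)-R(h)|\le G^7\epsilon$ for every $h\in V$.*

**Proof** Put $J=G^2$. Let $h_j$ be the representative of $h$ in stage $j$, and let $B_j=\{x:h_j(x)\ne h(x)\}$. Consider the batch that removes $h_j$. The function $F=I(h_{j+1}(x)=h(x))$ equals $1$ on all its windows, so $L_{h_j}(F)=L_{h_j}(1)\ge1-\epsilon$. Thus $\mu_{h_j}(B_{j+1})\le\epsilon$.

In a stationary run of $h$, call $(t,j)$ a *break* if $x_t\in B_{j+1}$ but none of the preceding $G$ contexts lies in $B_j$. Following $h_j$ during those $G$ rounds gives this event the same probability. That probability is therefore at most $\epsilon+C\gamma^G$.

Suppose $x_0\in B_J$ and none of the $G^5$ pairs with $-JG<t\le0$ and $0\le j<J$ is a break. Working backwards, we find times $\tau_0<\dots<\tau_J=0$, with gaps at most $G$, such that $x_{\tau_j}\in B_j$. Keep every $G$-th time. The remaining gaps lie between $G$ and $G^2$, leaving at most $G^{2G}$ choices. By (1) and mixing, each choice has probability at most $(\eta+C\gamma^G)^G$. The total is negligible. Since $\epsilon\ge1/T$, we conclude that $\mu_h(B_J)\le2G^5\epsilon$.

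Couple $h$ and $h_J$ for $G+1$ rounds starting from $\mu_h$. This gives
$$|R(h)-R(h_J)|\le2(G+1)G^5\epsilon+C\gamma^G.$$
Finally, in the batch that removes $h_J$,
$$L_{h_J}(r)\le R(h_J)\le1-L_{h_J}(1-r)=L_{h_J}(r)+1-L_{h_J}(1)+11\Delta\le L_{h_J}(r)+2\epsilon.$$
Combining the last two displays proves the lemma. ∎

**Proof** (of Theorem 3.1) Each run follows one hypothesis $g$ for a number $m$ of rounds fixed at its start. Its conditional expected regret is at most
$$m(R^*-R(g))+C/(1-\gamma).\tag{4}$$
The sum of (4) over all runs is always $O(T)$. There are at most $T$ batches. So (1) and all applications of Lemmas 3.3 and 3.4 hold together with probability $1-O(1/T)$, and it suffices to bound the sum on that event.

Fix $h^*$ with $R(h^*)\ge R^*-1/T$. By Lemma 3.5, it is never deleted, and every hypothesis surviving an epoch has $R^*-R(h)\le6G^7\epsilon$. By Lemma 3.4, epoch $n$ has $\epsilon\le T^{o(1)}n^{-\theta/(1+\theta)}$. Consequently, every hypothesis followed in epoch $n$ has suboptimality at most $T^{o(1)}n^{-\theta/(1+\theta)}$. This is trivial for $n=1$.

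Epoch $n$ has $T^{o(1)}$ batches. It therefore has at most $nT^{o(1)}$ rounds and at most $T^{o(1)}n^{1/(1+\theta)}$ runs. Each of the two terms in (4) contributes at most $T^{o(1)}n^{1/(1+\theta)}$. Summing over the powers of two $n\le2T$ and adding step 1 gives $T^{1/(1+\theta)+o(1)}$.

The bound holds from any initial state. Since the terms (4) are nonnegative, it also holds for every initial segment of play. It is thus preserved by doubling the horizon guess. The algorithm does not use $\theta$, so we may let $\theta\uparrow\theta_*$. ∎

## 4 Examples

The first three examples prove the lower bounds in Theorem 2.1. They have finite state spaces and remain hard when the player observes the state.

### 4.1 No carry-over

Take a single context on which two hypotheses differ, and give zero reward to all other arms. The two-armed bandit lower bound (Auer et al., 2002) gives $\mathfrak R_T=\Omega(\sqrt T)$. This settles the lower bounds when $\ell=1$.

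If $d=\infty$, draw contexts uniformly from a Natarajan-shattered set of size $2T$. At each context, choose one of its two labels at random and give reward $1$ only to that arm. Then $R^*=1$. Each round shows a new context with probability at least $1/2$, and the player then errs with probability at least $1/2$. The regret is at least $T/4$.

### 4.2 One-step contraction

Let $\ell\ge2$, and take as states the nodes of a shattered $\ell$-ary tree of depth $n$. Start at the root. Pulling the arm on an edge moves along that edge with probability $\gamma$, and otherwise returns to the root. All other pulls, including those at leaves, return to the root. Every transition puts mass at least $1-\gamma$ on the root, so the environment is $(1,\gamma)$-mixing.

One uniformly chosen leaf pays $1$, and all other states pay $0$. A hypothesis following the path to that leaf shows that $R^*\ge(1-\gamma)\gamma^n$.

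Any player is at a leaf in a given round with probability at most $\gamma^n$. Comparing with the environment that pays nothing, it finds the paying leaf with probability at most $T(\gamma/\ell)^n$. Given that it does, its expected reward is at most $1+T\gamma^n$.

Take the least $n$ with $T(\gamma/\ell)^n\le(1-\gamma)/4$. For large $T$ we have $T\gamma^n\ge1$, and the regret is at least
$$\tfrac12(1-\gamma)T\gamma^n=\Omega\big(T^{1-1/(1+p)}\big).$$
With Section 4.1 and Theorem 3.1, this proves part 1 of Theorem 2.1. Hu and Wager (2023) use a related reset chain for policy evaluation.

### 4.3 Mixing with a large constant

Let $\ell\ge2$ and $d<\infty$. We replace the random resets by gates, which the player can always pass but each hypothesis rarely does. A *gate* is a pair of edges $(x,a),(x',a')$ on a common path of a shattered tree. A hypothesis *passes* it if $h(x)=a$ and $h(x')=a'$.

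**Lemma 4.1** *For every $N\ge2$ there is a depth $n_N$ with the following property. In any shattered $\ell$-ary tree of that depth, there is a list of $N$ gates, repetitions allowed, of which each $h\in\mathcal H$ passes at most $K_N=2+5\ln(6\Gamma(4N))=O(\ln N)$.*

**Proof** For each arm $a$, the sets $\{x:h(x)=a\}$ form a VC class. The dual of a VC class is a VC class (Assouad, 1983), and a VC class has $L_1(Q)$ covering numbers bounded uniformly in $Q$ (Dudley, 1978). Apply these facts to each arm. We obtain $n_N$ such that, for every distribution $Q$ on $\mathcal H$, any sequence of $n_N$ contexts contains two with $Q(h(x)\ne h(x'))\le1/N$.

Find such a pair along a path, with $x$ above $x'$. Let $a$ be the path's arm at $x$, and choose an edge $a'\ne a$ at $x'$. This gate is passed with $Q$-probability at most $1/N$.

The tree has finitely many gates and labelings. By the minimax theorem, there is a distribution on gates under which every hypothesis passes with probability at most $1/N$. Draw $N$ gates independently from it and apply Lemma 2.2 with $D=\ln(6\Gamma(4N))$. The required bound holds with probability at least $1/2$. ∎

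**The environment.** Fix $b$, and take the least $N$ with $K_N/N\le\gamma^{b+4}/2$. As $b\to\infty$, we have $\ln N=b\ln(1/\gamma)+o(b)$ and $\ln K_N=o(b)$.

Play starts in a home state. In each round there, an *attempt* starts with probability $\sigma=\gamma^{b+4}/(2(b+4))$. An attempt descends a shattered tree of depth $j(n_N+b)$ in $j$ stages:

1. Draw uniformly one of the $N$ gates given by Lemma 4.1 for the current subtree, and show its two contexts in turn. A wrong arm sends the player home.
2. If the gate is passed, continue from its lower end for $b$ steps down the tree, as directed by the player's arms. An arm on no edge sends the player home.

The state records all gate indices and arms in the attempt. There are thus $m=(N\ell^b)^j$ terminal states, each leading home. Nonterminal states pay $1/2$. One uniformly chosen *secret* terminal pays $1$. The other terminals pay $1/2-\pi$, where $\pi=K_N^{-j}/4$.

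**Mixing.** From any state and under any hypothesis, the chain returns home within $b+4$ steps unless it passes a freshly drawn gate. It is therefore at home after exactly $b+4$ steps, except with probability $K_N/N+(b+4)\sigma\le\gamma^{b+4}$. The environment is $(C,\gamma)$-mixing with $C=\gamma^{-(b+4)}$, for every $j$.

**The best hypothesis.** Take a hypothesis following the tree path of the secret terminal. In each attempt, it reaches the secret with probability $N^{-j}$, and reaches some terminal with probability at most $(K_N/N)^j$. Its expected gain over the baseline $1/2$ is at least $N^{-j}/4$ per attempt. The mean time between attempts is $O(j)$ for fixed $b$, so
$$R^*\ge\tfrac12+\Omega(N^{-j}/j).$$

**The player.** Run the player with no secret terminal, and let $y\le m$ be the number of distinct terminals visited. The real run coincides with this one until the secret is found, which has probability $\mathbf Ey/m$. The expected number of other terminals visited before then is at least
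$$\mathbf E\sum_{i\le y}(1-i/m)\ge\mathbf Ey/4.$$
Each later attempt reaches the secret with probability at most $N^{-j}$. The player's expected reward therefore exceeds $T/2$ by at most
$$\Big(\frac{1+TN^{-j}}{2m}-\frac\pi4\Big)\mathbf Ey.$$

Choose the least $j$ with $T\le N^jm\pi/4=(N^2\ell^b/K_N)^j/16$. For large $T$ we also have $m\pi/4\ge1$, so the last display is nonpositive. The regret is at least
$$\Omega(TN^{-j}/j)=T^{1-\ln N/\ln(N^2\ell^b/K_N)-o(1)}.$$
As $b\to\infty$, the exponent tends to $1-1/(2+p)$. This completes the proof of Theorem 2.1.

### 4.4 Particular classes

A class has $\ell=1$ exactly when its multiclass Littlestone dimension is finite. By Theorem 2.1, these are precisely the classes that admit regret $T^{1/2+o(1)}$ for all $C$ and $\gamma$.

Real thresholds and halfspaces, with two arms, have $\ell=2$. Under one-step contraction, their exponent is $1/2$ for $\gamma\le1/2$ and $\ln2/\ln(2/\gamma)$ above that value. For example, it is $2/3$ at $\gamma=2^{-1/2}$.

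The rules $h_w(x)=\arg\max_a(x_a+w_a)$, with $x,w\in\mathbb R^k$, have finite Natarajan dimension and $\ell=k$. Indeed, given an open set of parameters containing $w_0$, the context $-w_0$ gives each arm a nonempty open subset. The transition for this class occurs at $\gamma=1/k$.

The result can also be stated in terms of the mixing time.

**Corollary 4.1** *Let $|\mathcal H|\ge2$ and $d<\infty$. Consider all environments in which $d_{TV}(P_h^\tau(s,\cdot),P_h^\tau(s',\cdot))\le1/2$ for all $h\in\mathcal H$ and all $s,s'$. Their minimax regret lies between*
$$\Omega\big(T^{1-1/(1+\tau\log_2\ell)}\big)\quad\text{and}\quad T^{1-1/(2+\tau\log_2\ell)+o(1)}.$$

**Proof** With $\gamma=2^{-1/\tau}$, this family contains the $(1,\gamma)$-mixing environments and is contained in the $(2,\gamma)$-mixing environments. Apply Sections 4.1 and 4.2 and Theorem 3.1. ∎

## 5 Conclusion

When the effects of actions fade geometrically, finite Natarajan dimension still decides whether sublinear regret is possible. Under one-step contraction, and in the limit of large mixing constants, the exponent depends on the class only through the integer $\ell$. One algorithm attains these exponents without knowing the horizon or the mixing parameters.

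Three questions remain open. We have not determined the exponent for a fixed $C>1$. Our $T^{o(1)}$ factors can be exponential in $d$, so the bounds do not describe classes that grow with the horizon. Finally, Epoch-Relay enumerates labelings, and we do not know whether the same exponents can be reached efficiently with only the optimization oracle that Epoch-Greedy uses.

## References

Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., & Schapire, R. E. (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.

Arora, R. (2026). Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363.

Assouad, P. (1983). Densité et dimension. *Annales de l'Institut Fourier*, *33*.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, *32*.

Azar, M. G., Lazaric, A., & Brunskill, E. (2013). Regret bounds for reinforcement learning with policy advice. *ECML PKDD*.

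Banihashem, K., & Hajiaghayi, M. (2026). Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., & Schapire, R. E. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.

Darroch, J. N., & Seneta, E. (1965). On quasi-stationary distributions in absorbing discrete-time finite Markov chains. *Journal of Applied Probability*, *2*.

Dudík, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L., & Zhang, T. (2011). Efficient optimal learning for contextual bandits. *UAI*.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, *6*.

Hu, Y., & Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, *51*.

Jia, Z., Li, G., Rakhlin, A., Sekhari, A., & Srebro, N. (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.

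Kearns, M., Mansour, Y., & Ng, A. Y. (2000). Approximate planning in large POMDPs via reusable trajectories. *NIPS*.

Langford, J., Strehl, A., & Wortman, J. (2008). Exploration scavenging. *ICML*.

Langford, J., & Zhang, T. (2007). The Epoch-Greedy algorithm for contextual multi-armed bandits. *NIPS*.

Li, Z., & Stoltz, G. (2026). A direct approach for handling contextual bandits with latent state dynamics. arXiv:2604.08149.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Marinov, T. V. (2027). Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.

Moran, S., Sharon, O., Tsubari, I., & Yosebashvili, S. (2023). List online classification. *COLT*.

Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning*, *4*.

Ross, S., Gordon, G. J., & Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.
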